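# Bounds for the Number of Pivots of the Dual Algorithm in the Binomial Moment Problem Under Unimodality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prékopa, Subasi and Subasi bound the probability of the union of $n$ events, under a unimodality condition, by a dual algorithm in which any vector with a negative basic variable may leave the basis. We count its pivots when the first $m$ binomial moments are given. The algorithm is shown not to be polynomial: if $m$ is large and $n\ge 2m$, then for every mode there are moments, an initial basis and choices of leaving vectors that produce at least $m^{\sqrt{\log_2 m}/10}$ pivots. The same holds without the unimodality condition. Such examples need a growing number of moments, since every run on the relaxed problem has $O(2^{m/2}m^4n^2\log n)$ pivots. If the candidate with the smallest subscript always leaves, then $m(n-m)$ pivots solve the relaxed problem and $2m(n-m)$ pivots give the sharp bound.

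**AMS subject classifications:** 90C05, 60E15, 52B12.

**Key words:** Binomial moment problem, dual algorithm, pivot rules, discrete unimodality, cyclic polytopes.

## 1. Introduction

Let $\nu$ count how many of the events $A_1,\dots,A_n$ occur, and let $p_i=P(\nu=i)$. Suppose that we know the binomial moments $S_k=E\binom{\nu}{k}$ for $k=0,\dots,m$, where $1\le m<n$, and that $\{p_i\}$ is unimodal with a known mode $M$. The sharp bounds for $P(\nu\ge1)$ are the optimum values of

$$\min(\max)\ \sum_{i=1}^n p_i$$

subject to

$$\sum_{i=0}^n\binom ik p_i=S_k,\quad k=0,\dots,m,\tag{1.1}$$

$$0\le p_0\le\dots\le p_M,\qquad p_M\ge\dots\ge p_n\ge0 .$$

We assume throughout that (1.1) is feasible. Prékopa, Subasi and Subasi [13] substitute

$$p_i=v_0+\dots+v_i\quad(i\le M),\qquad p_i=v_i+\dots+v_n\quad(i>M)\tag{1.2}$$

and replace the inequalities by $v\ge0$, which drops the condition $p_M\ge p_{M+1}$. We call this relaxed problem $LP(M)$. Its objective function is $1-v_0$. They describe its dual feasible bases and solve it as follows.

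**Step 0.** Take a dual feasible basis.

**Step 1.** Stop if no basic variable is negative.

**Step 2.** Remove any one vector whose variable is negative.

**Step 3.** Bring in the other vector that completes the remaining ones to a dual feasible basis, and return to Step 1.

If necessary, the dropped condition is then restored by reoptimization. For more than four moments this algorithm is the only source of sharp bounds in [13], and no estimate of its running time is given there.

The method originates in the work of Prékopa [11, 12] on moment problems without shape constraints. Unimodality was introduced by Subasi, Subasi and Prékopa [15], and nonconvex shape constraints were treated by Chen, He, Jiang, Ryan and Zhang [4]. The dual feasible bases obey Gale's evenness condition [6], so a run is a monotone path on the polar of a cyclic polytope. Such paths were studied by Pfeifle and Ziegler [10] when the number of facets exceeds the dimension by three. Gillmann [7] proved a linear bound for the random edge rule in dimension four. Morris [9] and Savani and von Stengel [14] found exponentially long paths on these polytopes, but those paths are governed by complementarity and not by an objective function. For another structured class, complementarity problems with K-matrices, every pivot rule is known to be fast [5].

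The familiar bad examples for the simplex method, those of Klee and Minty [8] and their relatives [1], are obtained by designing the constraint matrix. That freedom is absent here. The support is $\{0,\dots,n\}$, the matrix is determined by $m,n,M$, and only the right hand side can be chosen.

Our aim is to show that the algorithm is nevertheless not polynomial, and to repair it. We prove three results for $LP(M)$.

1. If $\mu=\min(m,n-m)$ is large enough, then for suitable moments some run has at least $\mu^{\sqrt{\log_2\mu}/10}$ pivots.
2. Every run has $O(2^{m/2}m^4n^2\log n)$ pivots. Thus the exponent of $n$ does not grow with $m$.
3. Under the least index rule of Bland [3], every run has at most $m(n-m)$ pivots. On general linear programs this rule is exponential [2].

The upper bounds refer to runs that keep $v_0$ basic; this convention is explained in Section 2. All three results also hold for the binomial moment problem without unimodality. We know of no earlier superpolynomial lower bound for either problem. Our lower bound uses the freedom of Step 2, and we make no claim about a particular rule such as removing the most negative variable. Nonconsecutive moments are not considered.

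Section 2 describes the pivots. The lower bound is proved in Section 3, and the two upper bounds in Sections 4 and 5. In Section 6 we solve problem (1.1) without reoptimization. Section 7 contains numerical examples.

## 2. Characterization of the pivots of the relaxed problem

Put $x_i=i$ for $i\le M$, $x_i=i+1$ for $i>M$, and $\omega_i=|x_i-M-1|$. By Pascal's rule, the coefficient of $v_i$ in the $k$th equation of $LP(M)$ is $\omega_i\varphi_k(x_i)$, where

$$\varphi_k(x)=\frac{\binom{x}{k+1}-\binom{M+1}{k+1}}{x-M-1}$$

is a polynomial of degree $k$. The equations therefore prescribe $\sum\omega_iv_ig(x_i)$ for all polynomials $g$ of degree at most $m$. Write $u_i=x_i\omega_iv_i$. Since $x_0=0$, the equations are equivalent to $\sum\omega_iv_i=1$, which determines $v_0$, together with

$$\sum_{i=1}^n u_if(x_i)=L(f)\qquad(\deg f\le m-1),\tag{2.1}$$

where $L$ is a linear functional given by the moments. The problem without unimodality has the same form, with $x_i=i$, $\omega_i=1$, $v_i=p_i$.

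For an $m$-element set $I=\{i_1<\dots<i_m\}\subset\{1,\dots,n\}$, let $u^I$ be the solution of (2.1) supported on $I$, and let

$$Q_I(x)=\prod_{i\in I}(x-x_i).$$

We say that $i_r$ has *position* $r$. Set $\theta=0$ in the minimization problem, $\theta=1$ in the maximization problem, and $\sigma=(-1)^{m+\theta}$. We call $I$ *admissible* if, for every $p\in\{1,\dots,n\}\setminus I$, the number of elements of $I$ below $p$ has the parity of $\theta$. Equivalently, $\sigma Q_I(x_p)\ge0$ for $p=1,\dots,n$.

**Theorem 2.1.** [13, Theorem 2.2] *The basis with subscript set $\{0\}\cup I$ is dual feasible if and only if $I$ is admissible.*

In an admissible set, $i_{r+1}=i_r+1$ whenever $r<m$ and $r+\theta$ is odd. We call these two elements a *pair*. The only possible unpaired elements are $i_1=1$ and $i_m=n$.

We keep $v_0$ basic and test only $v_1,\dots,v_n$ in Steps 1 and 2. The final basis is then optimal for the problem with $v_0$ unrestricted in sign. In the minimization problem the final $v_0$ is nonnegative, because $v_0$ is being maximized. If it is negative in the maximization problem, then by convexity $v_0=0$ is feasible and the bound is $1$. The convention thus only avoids the dual degenerate bases that omit $v_0$.

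Fix any solution $\bar u$ of (2.1). For a monic polynomial $Q$ of degree $m$ put

$$\Phi(Q)=\sigma\sum_{p=1}^n\bar u_pQ(x_p),\qquad \Phi(I)=\Phi(Q_I).$$

Applying (2.1) to $Q-Q_I$ gives

$$\Phi(Q)-\Phi(I)=\sigma\sum_{i\in I}u_i^IQ(x_i).\tag{2.2}$$

In particular, if $I$ and $I'$ are admissible and $I\setminus I'=\{\ell\}$, then

$$\Phi(I')-\Phi(I)=u^I_\ell\,|Q_{I'}(x_\ell)|.\tag{2.3}$$

Hence the algorithm may pass from $I$ to $I'$ exactly when $\Phi$ decreases.

**Theorem 2.2.** *Suppose that* (2.1) *has a nonnegative solution, $I$ is admissible, $\ell=i_r$ and $u_\ell^I<0$. The entering subscript exists and is unique. It is the nearest nonbasic subscript to the right of $\ell$ if $r+\theta$ is odd, and to the left of $\ell$ if $r+\theta$ is even.*

**Proof.** Let $u^*\ge0$ solve (2.1), and put $f=Q_I/(x-x_\ell)$. Then

$$u^I_\ell=\sum_p u_p^*f(x_p)/f(x_\ell).\tag{2.4}$$

A negative term comes from a nonbasic $p$ with an odd number of elements of $I$ strictly between $p$ and $\ell$. This number has the parity of $r+\theta$ if $p>\ell$, and the other parity if $p<\ell$. So the stated side contains a nonbasic subscript.

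An exchange changes the count of smaller basic elements by one at each nonbasic subscript lying between the leaving and entering subscripts. There must therefore be no such subscript. The parity condition at $\ell$ itself holds exactly when the entering subscript is on the stated side. ∎

We speak of a *right* or *left pivot at position* $r$. A right pivot adds $1$ to $i_r,\dots,i_{r'}$ for some $r'\ge r$. A left pivot subtracts $1$ from $i_{r'},\dots,i_r$ for some $r'\le r$. The other positions are unchanged.

**Remark.** Every system (2.1) with a solution $u^*\ge0$ comes, up to a positive factor, from a feasible problem (1.1). Indeed, put $v_i=\varepsilon u_i^*/(x_i\omega_i)$ for $i\ge1$. As $\varepsilon\to0$ we have $v_0\to1/(M+1)$, here and in every basic solution containing $v_0$. For small $\varepsilon$, (1.2) is therefore unimodal with mode $M$, and $v_0>0$ in all those basic solutions. Our convention on $v_0$ has no effect on such an instance.

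## 3. Lower bound for the number of pivots

**Theorem 3.1.** *Let $R\ge8$ be even, let $0\le M\le n$, and suppose that*

$$\mu=\min(m,n-m)\ge2^{30R^2+10R+2}.$$

*For each of the minimization and maximization problems there is a unimodal distribution with mode $M$ whose moments admit a run on $LP(M)$ with at least $2^{20R^2(R-2)}$ pivots. The variable $v_0$ is positive throughout the run.*

Take the largest permitted $R$. Since $20/30^{3/2}>1/10$, we obtain at least $\mu^{\sqrt{\log_2\mu}/10}$ pivots for all sufficiently large $\mu$.

Like many lower bounds for pivot rules, the construction simulates a counter. Four pivots at points far from the centre allow us to rearrange the basis near the centre at will. They leave a small disturbance in the power sums of the basic points. We choose each rearrangement so that it absorbs the accumulated disturbance and restores the points used by lower digits of the counter.

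**Proof.** We use the constants

$$\Gamma=2^R,\quad b=\Gamma/4,\quad D=10R,\quad Z=2^D=\Gamma^{10},$$

$$\kappa=\Gamma^{-5},\quad \eta=Z^{-R},\quad J=20R^2,\quad s_j=2^j .$$

***Reduction to switches.*** Let

$$X=\{(x_i-\mu/2)\eta/3:\ i\text{ even},\ 2\le i\le\mu\}.$$

Consecutive points of $X$ are at most $\eta$ apart. By the assumption on $\mu$, the set extends beyond both ends of $[-s_{J+D-1},s_{J+D-1}]$. Every open subinterval of this range with length greater than $2\eta$ can thus be *trimmed*, by at most $\eta$ at each end, to a closed interval with endpoints in $X$.

We shall choose disjoint closed intervals with endpoints in $X$, called *switches*. Let $k$ be their number. A *configuration* $y=(y_1,\dots,y_k)$ selects one endpoint of each switch. A *move* changes one selection.

**Lemma 3.2.** *Let $F(y_1,\dots,y_k)$ be symmetric, and affine in each variable. There is a system* (2.1) *with a nonnegative solution for which every sequence of moves that strictly decreases $F$ is a sequence of pivots.*

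**Proof of the Lemma.** The switches correspond to disjoint intervals of subscripts $[\alpha_j,\beta_j]\subset[2,\mu]$ with even endpoints. Put $m_0=\sum(\beta_j-\alpha_j)\le\mu-2$. Let $C$ consist of

- all subscripts interior to these intervals;
- the subscript $1$, if $\theta=1$;
- the last $m-m_0-\theta$ subscripts of $\{1,\dots,n\}$, all of which exceed $\mu$.

Then $|C|=m-k$. A configuration completes $C$ to an $m$-element set $I$. This set is admissible, because each switch supplies an even number of consecutive subscripts.

The coefficients of $Q_I/Q_C$ are, up to sign, the elementary symmetric functions of the selected points $x_i$. The function $F$ is a linear combination of these. The $k+1$ numbers $\sum_p\bar u_pQ_C(x_p)x_p^r$, $0\le r\le k$, can be prescribed arbitrarily, since at least $k+1$ subscripts lie outside $C$. Hence we can choose $\bar u$, and with it $L$, so that $\Phi(I)=F(y)$ for every configuration.

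Now add a constant $K$ to $\bar u_i$ for all $i\in C$. This leaves $\Phi$ unchanged on configurations and adds $K$ to $u_i^I$ for $i\in C$. At a configuration minimizing $F$, the other $k$ basic variables are nonnegative by (2.3). For large $K$ this basic solution is therefore nonnegative. The assertion about moves follows from (2.3). ∎

***The function $F$.*** Each switch will have a distinguished endpoint $y_j^0$, its *home*. Its *contribution* is the vector with components $\int_{y_j^0}^{y_j}x^{r-1}dx$, $r\ge1$. Let $U$ be the sum of all contributions. For such vectors write

$$\|U\|_s=\max_{1\le r\le R-1}|U_r|/s^r .$$

Define

$$\sum_{r\ge0}E_rt^r=\prod_{j=1}^k\frac{1-y_jt}{1-y_j^0t}=\exp\Big(-\sum_{r\ge1}U_rt^r\Big),\qquad F=-E_R .$$

The function $F$ is symmetric, and affine in each $y_j$. A move from the point $z$ to the point $z'$ multiplies the series by $1-(z'-z)t/(1-zt)$. It therefore changes $F$ by

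$$(z'-z)h(z),\qquad\text{where}\quad h(z)=\sum_{r=0}^{R-1}E_rz^{R-1-r}.\tag{3.1}$$

Suppose that $|U_r|\le3s^r$ for $r\le R-2$. We claim that

$$|h(z)+U_{R-1}|\le21\Gamma s^{R-1}\qquad(|z|\le s),\tag{3.2}$$

$$|h(z)+U_{R-1}-z^{R-1}|\le21\Gamma s|z|^{R-2}\qquad(|z|\ge s).\tag{3.3}$$

Indeed, $\exp(-\sum_{r\le R-2}U_rt^r)$ has modulus at most $e^3<21$ on the circle $|t|=1/(2s)$. Its $r$th coefficient is thus at most $21(2s)^r$ in absolute value. That coefficient equals $E_r$ for $r\le R-2$, and $E_{R-1}+U_{R-1}$ for $r=R-1$. Summation gives both inequalities.

***Compensators.*** The first kind of switch absorbs disturbances.

**Lemma 3.3.** *Let $s=s_j$, $0\le j<J$. There is a family of switches in $(s/2,3s/4)$ with the following property. Whenever $\|V\|_s\le\kappa$, the family has a setting whose total contribution $V'$ satisfies $\|V'-V\|_s\le\Gamma^{-7}$.*

**Proof of the Lemma.** Rescale to $s=1$; this does not increase the gaps of $X$. Divide $(1/2,3/4)$ into $\Gamma^8$ cells of length $\lambda=\Gamma^{-8}/4$, and trim each cell to a switch. Put the homes alternately at the left and right ends.

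Let $\psi_i(x)$ be the Legendre polynomial of degree $i$, evaluated at $8x-5$. These polynomials are orthogonal on $[1/2,3/4]$, where $|\psi_i|\le1$ and $\int\psi_i^2=1/(4(2i+1))$. The Legendre polynomial has leading coefficient at most $2^i$ and all its zeros in $(-1,1)$. So the absolute values of the coefficients of $\psi_i$ sum to at most $28^i$.

Define a linear functional by $\Lambda(x^{r-1})=V_r$, and put

$$f=\sum_{i=0}^{R-2}4(2i+1)\Lambda(\psi_i)\psi_i .$$

Then $\int_{1/2}^{3/4}f(x)x^{r-1}dx=V_r$ for $r\le R-1$. On the interval, $|f|\le R\,28^{R-1}\kappa\le1/2$.

Ignore the trimming for a moment. A setting contributes $\int\xi(x)x^{r-1}dx$, where $\xi$ may be chosen as $0$ or $1$ on each odd cell, and as $0$ or $-1$ on each even cell. Group the cells two by two. On each group we can make $\int\xi$ equal to $-\lambda$, $0$ or $\lambda$, while $|\int f|\le\lambda$.

Choosing from left to right, we can keep $|\int_{1/2}^x(\xi-f)|\le\lambda/2$ at the end of each group. This integral is then at most $3\lambda$ in absolute value everywhere. Integration by parts gives $|\int(\xi-f)x^{r-1}dx|\le6\lambda$. Trimming adds an error of at most $2\eta\Gamma^8$, and $6\lambda+2\eta\Gamma^8\le\Gamma^{-7}$. ∎

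We call this family *compensator $j$*.

***Drivers.*** For $0\le j<J$ put $s=s_j$ and $Y=Zs=s_{j+D}$. We have

$$\int_{3Y/4}^Yx^{R-2}dx\ge\frac{Y^{R-1}}{2R}\ge2Z^{R-2}\,\Gamma^2s^{R-1}.$$

Hence $(3Y/4,Y)$ contains $2Z^{R-2}$ disjoint open intervals, on each of which $\int x^{R-2}dx=\Gamma^2s^{R-1}$. Each is longer than $2\eta$. Trim them and their mirror images to switches, with homes at the ends farther from $0$. These are the positive and negative *drivers of level $j$*. To *fire* a driver is to move it away from home.

Trimming lowers the integral by at most $2\eta Y^{R-2}\le s^{R-1}/Z$. Since $R$ is even, the contribution $V$ of a fired driver satisfies

$$|V_{R-1}\pm\Gamma^2s^{R-1}|\le s^{R-1}/Z,\tag{3.4}$$

with the plus sign for a positive driver and the minus sign for a negative one. Also,

$$|V_r|\le\Gamma^2s^{R-1}(3Y/4)^{-(R-1-r)}\le\Gamma^3s^rZ^{-(R-1-r)}\qquad(r\le R-2).\tag{3.5}$$

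Let $G$ be the total contribution of two positive and two negative fired drivers of level $j$. The main terms in (3.4) cancel. For $0\le d\le D$ and $r\le R-2$ we have $2^{-dr}Z^{-(R-2-r)}\le2^{-d(R-2)}=b^{-d}$. Consequently

$$\|G\|_{s_{j+d}}\le4\Gamma^3Z^{-1}b^{-d}\qquad(0\le d\le D).\tag{3.6}$$

***The sequence of moves.*** Call $\{s_i/2<|x|<s_i\}$ *shell $i$*. It contains compensator $i$ and the drivers of level $i-D$, whenever these exist, and no other switch. All switches are disjoint. Let $O_i$ be the total contribution of the shells with numbers greater than $i$. In particular, $O_{-1}=U$.

We start with every switch at home and carry out stages $\tau=1,\dots,b^J-1$. The *level* of stage $\tau$ is the largest $j$ such that $b^j$ divides $\tau$. A stage of level $j$ brings shells $0,\dots,j$ to a target setting, specified below, in five steps.

(a) Fire a positive driver of level $j$.

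(b) Make all required moves to the left in shells $0,\dots,j$.

(c) Fire two negative drivers of level $j$.

(d) Make all required moves to the right in shells $0,\dots,j$.

(e) Fire a positive driver of level $j$.

In the target setting, all drivers in shells $0,\dots,j$ are at home. The drivers of level $j$ are therefore restored whenever $b^{j+D}$ divides $\tau$. Between consecutive multiples of $b^{j+D}$ there are fewer than $b^D=Z^{R-2}$ stages of level $j$. So the drivers never run out.

We choose the targets of the compensators inductively, so that after a stage of level $j$

$$\|O_i\|_{s_i}\le\kappa/2\qquad(-1\le i<j).\tag{3.7}$$

Initially all $O_i$ vanish. Let stage $\tau$ have level $j$, and let $\tau_0\ge0$ be the last multiple of $b^{j+1}$ before $\tau$. After stage $\tau_0$ we had $\|O_j\|_{s_j}\le\kappa/2$. The stages in $(\tau_0,\tau]$ change $O_j$ only by firing drivers of levels $j-d$ with $0\le d<D$. Fewer than $b^{d+1}$ of these stages have level $j-d$. By (3.6), the value of $O_j$ at the end of stage $\tau$ satisfies

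$$\|O_j\|_{s_j}\le\kappa/2+4Db\Gamma^3/Z=\kappa/2+10R\,\Gamma^{-6}\le\kappa .$$

This value does not depend on the target.

For $i=j,j-1,\dots,0$ in turn, use Lemma 3.3 to choose a setting of compensator $i$ that approximates $-O_i$. Since the drivers in shell $i$ will be at home, we get $\|O_{i-1}\|_{s_i}\le\Gamma^{-7}$. Hence $\|O_{i-1}\|_{s_{i-1}}\le\Gamma^{-6}\le\kappa/2$, and the lemma applies again. This defines the target and proves (3.7).

***Every move decreases $F$.*** Consider any moment during a stage of level $j$, and put $s=s_j$. At the start of the stage $\|U\|_s\le\kappa/2$, by (3.7) with $i=-1$. As the switches are disjoint, the moves in (b) and (d) change $U_r$ by at most $\int_{-s}^s|x|^{r-1}dx\le2s^r$ in total. Together with (3.4) and (3.5), this gives

$$|U_r|\le3s^r\quad(r\le R-2),\qquad|U_{R-1}-a\Gamma^2s^{R-1}|\le3s^{R-1}.$$

Here $a\in\{-1,0,1\}$ is the number of negative drivers minus the number of positive drivers fired so far in the stage. Note that $\Gamma^2>21\Gamma+3$.

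**Case 1.** In step (b) we have $a=-1$. By (3.2), $h>0$ on $[-s,s]$. Moves to the left decrease $F$, by (3.1).

**Case 2.** In step (d) we have $a=1$. Then $h<0$ on $[-s,s]$, and moves to the right decrease $F$.

**Case 3.** In steps (a), (c) and (e), the move starts at a point $z$ with $|z|\ge3Zs/4$. By (3.3),

$$|h(z)-z^{R-1}|\le2\Gamma^2s|z|^{R-2}<|z|^{R-1}.$$

Thus $h(z)$ has the sign of $z$, and the move towards $0$ decreases $F$.

There are at least $4(b^J-1)\ge2^{20R^2(R-2)}$ moves. Lemma 3.2 turns them into pivots, and the Remark in Section 2 supplies the distribution. ∎

**Remark.** The coefficients of $F$ are rational numbers of binary length polynomial in $n$. By Cramer's rule, $\bar u$, $K$ and $\varepsilon$ can be chosen with the same property. For $n=2m$, the number of pivots is therefore superpolynomial in the length of the input as well.

## 4. Upper bound for an arbitrary choice of the leaving vector

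The next theorem shows that superpolynomial runs are impossible when $m=O(\log n)$. Its proof uses the spacing of the points $x_i$.

**Theorem 4.1.** *Every run on $LP(M)$ that keeps $v_0$ basic has $O(2^{m/2}m^4n^2\log n)$ pivots. The implied constant is absolute.*

**Proof.** The run is finite by (2.3). Let its sets be $I_t=\{i_1(t)<\dots<i_m(t)\}$, with solutions $u^t$. Take for $\bar u$ the final solution, which is nonnegative. Then

$$\Phi_t=\Phi(I_t)=\sum_p\bar u_p|Q_{I_t}(x_p)|.$$

Put $g_t=\Phi_t-\Phi_{t+1}>0$ and $W_t(i)=\prod_{j\in I_t}\max(1,|x_i-x_j|)$.

The vector $u^{t+1}-u^t$ is supported on $m+1$ points and annihilates all polynomials of degree less than $m$. It is therefore a multiple of the vector of divided difference weights. By (2.3) the multiplier has absolute value $g_t$. Since the $x_i$ are distinct integers,

$$|u_i^{t+1}-u_i^t|\le g_t/W_t(i)\qquad(1\le i\le n).\tag{4.1}$$

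Divide the run greedily into maximal time intervals in which no $i_r(t)$ takes more than two values. There are at most $m/2$ pairs, so each interval contains at most $2^{m/2}$ bases. Let $[t_0,t_1]$ be one of these intervals, other than the last. We prove that

$$\Phi_{t_1}\le3n^2(m+1)^2\,(\Phi_{t_0}-\Phi_{t_1+1}).\tag{4.2}$$

First, for $t\in[t_0,t_1]$ and every $i$,

$$W_{t_1}(i)\le3(m+1)^2W_t(i).\tag{4.3}$$

Indeed, $i_r(t)$ and $i_r(t_1)$ differ by at most $1$. If $|i_r(t)-i|=d\ge1$, the corresponding factor grows at most by the ratio $1+1/d$, and if $d=0$ it does not grow. The only exception is a step across the gap $x_{M+1}-x_M=2$, which occurs at most once and gives a ratio of at most $3$. On each side of $i$ the values of $d$ are distinct, so the product of the numbers $1+1/d$ is at most $m+1$.

Suppose that the pivot at time $t_1$ is a right pivot; the other case is symmetric. Let it shift the positions $r,\dots,r'$, and let $\ell=i_r(t_1)$. Since some position acquires a third value, there are $t^*\in[t_0,t_1]$ and $q\in[r,r']$ with $i_q(t^*)=i_q(t_1)-1$. For this $t^*$ take the largest such $q$, and put $j=i_q(t_1)$. Pairs move together, so $j$ is the second member of a pair, and $j>\ell$.

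We claim that $j\notin I_{t^*}$. This is clear if $q=m$. If $q<r'$, the maximality of $q$ gives $i_{q+1}(t^*)\ge j+1$. If $q=r'<m$, then $i_{q+1}(t_1)\ge j+2$, which gives the same inequality. Thus $u_j^{t^*}=0$. Also $u_\ell^{t_1+1}=0$. By (4.1) and (4.3),

$$|u_\ell^{t_1}|W_{t_1}(\ell)+|u_j^{t_1}|W_{t_1}(j)\le3(m+1)^2\sum_{t=t_0}^{t_1}g_t.\tag{4.4}$$

Let $f=Q_{I_{t_1}}/((x-x_\ell)(x-x_j))$. At time $t_1$ all subscripts between $\ell$ and $j$ are basic, $\ell$ is the first member of a pair, and $j$ is the second member of a pair. Hence $\sigma f(x_p)\ge0$ for every $p\ge1$. As $|Q_{I_{t_1}}(x_p)|\le n^2|f(x_p)|$, we obtain

$$\Phi_{t_1}\le n^2\sigma L(f)=n^2\sigma\big(u_\ell^{t_1}f(x_\ell)+u_j^{t_1}f(x_j)\big).$$

The right side is at most $n^2$ times the left side of (4.4). This proves (4.2).

From the start of one interval to the start of the next, $\Phi$ therefore falls by a factor of at least $1+1/(3n^2(m+1)^2)$. Considering the largest term of $\Phi_t$, we see that each positive $\Phi_t$ lies in one of the ranges $[\bar u_p,\,mn^m\bar u_p]$ with $\bar u_p>0$. There are at most $m$ such ranges. The number of intervals is thus $O(m^4n^2\log n)$. ∎

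## 5. Upper bound for the least index rule

**Theorem 5.1.** *Suppose that the smallest subscript $i\ge1$ with $v_i<0$ always leaves the basis. Then, from any admissible set, the algorithm solves $LP(M)$ in at most $m(n-m)$ pivots. If $m$ is even and $n>2m$, there is an instance of the minimization problem on which it takes at least $m(n-2m)/2$ pivots.*

**Proof.** The upper bound rests on the following fact.

**Lemma 5.2.** *A right pivot at position $r$ is never preceded, at any earlier time, by a pivot at a higher position.*

**Proof of the Lemma.** Take the earliest right pivot that violates the assertion. Let it remove $j$, at position $r$, from the set $I'$. Let the last earlier pivot at a position above $r$ remove $\ell$ from the set $I$. By minimality, all pivots between these two are left pivots at positions below $r$. They do not alter positions $r,\dots,m$. It follows that $j<\ell$, that $\ell\notin I'$, and that every element of $I$ above $j$ belongs to $I'\cup\{\ell\}$.

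Consider the monic polynomial

$$Q(x)=Q_{I'}(x)\,\frac{x-x_\ell}{x-x_j}.$$

For $1\le i<j$ we have $\sigma Q(x_i)\ge0$, because $I'$ is admissible. Also $\sigma Q(x_j)>0$, because $Q$ has $r-1$ zeros below $x_j$ and $r-1$ has the parity of $\theta$. By (2.2),

$$\Phi(Q)-\Phi(I')=\sigma u_j^{I'}Q(x_j)<0 .$$

On the other hand, $Q(x_i)=0$ for all $i\in I$ above $j$. The least index rule gives $u_i^I\ge0$ for $i\le j$. So (2.2) yields $\Phi(Q)\ge\Phi(I)$. Hence $\Phi(I)<\Phi(I')$, although $\Phi$ decreases along the run. ∎

Now fix a position $r$. If $r+\theta$ is odd, then up to the last pivot at $r$ all pivots have positions at most $r$. During this time $i_r$ never decreases, and each pivot at $r$ raises it. If $r+\theta$ is even, then after the first pivot at $r$ all right pivots have positions above $r$. From then on $i_r$ never increases, and each pivot at $r$ lowers it. Since $r\le i_r\le n-m+r$, each position accounts for at most $n-m$ pivots.

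For the second assertion, define $L$ by $u^*_p=1$ for $p\le m$ and $u_p^*=0$ for $p>m$. Start from $\{n-m+1,\dots,n\}$. If $r$ is even and $i_r>m$, then some $p\le m$ is nonbasic, and (2.4) shows that $u_{i_r}^I<0$. As long as $i_r>m$, the run can neither stop nor pivot at a position above $r$. So $i_r$ must be brought down to $m$ by pivots at position $r$, one unit at a time. Each of the $m/2$ even positions thus needs at least $n-2m$ pivots. ∎

## 6. Algorithmic solution of the problem without relaxation

To obtain a polynomial bound for (1.1), we must also deal with the reoptimization. It turns out to be unnecessary.

**Theorem 6.1.** *For $1\le M\le n$, the optimum value of* (1.1) *is the better of the bounds given by $LP(M-1)$ and $LP(M)$. For every $0\le M\le n$, each sharp bound can be found with at most $2m(n-m)$ pivots.*

**Proof.** Put $p_{-1}=p_{n+1}=0$ and $d_i=p_i-p_{i-1}$. Problem (1.1) optimizes $1-d_0$ subject to

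$$\sum_{i=0}^{n+1}d_i=0,\qquad\sum_{i=0}^{n+1}\binom{i}{k+1}d_i=-S_k\quad(0\le k\le m),$$

with $d_i\ge0$ for $i\le M$ and $d_i\le0$ for $i>M$. Let $M\ge1$. Dropping the sign condition on $d_M$ gives $LP(M-1)$, and dropping the one on $d_{M+1}$ gives $LP(M)$.

Take a basis that is both primal and dual feasible. It has $m+2$ subscripts. For the objective $d_0$, its dual solution is a polynomial $T$ of degree at most $m+1$ that vanishes at every nonzero basic subscript. Hence either $T\equiv0$ or all zeros of $T$ are integers. Dual feasibility gives $T(M)T(M+1)\le0$, so $T$ has a zero in $[M,M+1]$. Therefore $T(M)=0$ or $T(M+1)=0$.

The dual solution stays feasible when the corresponding sign condition is dropped. One of the two relaxations thus has the same optimum as (1.1). Theorem 5.1 bounds the pivots for both.

If $M=0$, the condition $d_0\ge0$ is redundant. In the variables $-d_i$ we have the matrix of the problem without unimodality, with $m+1,n+1$ in place of $m,n$ and the zeroth variable unrestricted. The proof of Theorem 5.1 uses only system (2.1), and gives at most $(m+1)(n-m)\le2m(n-m)$ pivots. ∎

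## 7. Numerical examples

The instances of Theorem 3.1 are far too large to display, and the theorem makes no prediction for small problems. The following examples illustrate Sections 5 and 6.

**Example 1.** Let $n=6$, $m=4$, $M=2$ and $(S_1,\dots,S_4)=(2.45,\,3,\,2.3,\,1.15)$. These are the moments of $p=(2,4,5,4,3,1,1)/20$. Three admissible sets of the minimization problem are shown below.

| $I$ | $20\,u^I$ |
|---|---|
| $\{3,4,5,6\}$ | $(104,\,-200,\,174,\,-20)$ |
| $\{2,3,4,5\}$ | $(5,\,54,\,-100,\,99)$ |
| $\{2,3,5,6\}$ | $(10,\,4,\,24,\,20)$ |

The least index rule goes from the first row directly to the third and gives $P(\nu\ge1)\ge37/42$. If subscript $6$ leaves instead, the run passes through the second row, and $6$ has to return. This is a right pivot at position $3$ after a pivot at position $4$, the pattern that Lemma 5.2 excludes.

**Example 2.** Example 3 of [13] has $n=10$, $M=5$ and

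$$S_1=5.3568245,\qquad S_2=16.2332237,\qquad S_3=32.377332 .$$

There, $LP(4)$ gives the lower bound $0.931460733$, and reoptimization raises it to $0.931905905$. By Theorem 6.1, the latter must be the optimum of $LP(5)$. Indeed, the basis $\{0,3,4,10\}$ of $LP(5)$ has the value

$$\frac{264S_1-108S_2+24S_3+300}{792}\approx0.931905905 .$$
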